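# The Capacity of Decodable and Sample Invariant Function Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Dimensional Function Encoding (HDFE) stores a function in a vector and recovers its values by similarity search. We bound the length of this vector over all feature maps and all encoders, at unlimited precision.

Consider 1-Lipschitz functions whose domain in $[0,1]^m$ is covered by $n$ balls of a sufficiently small radius $\epsilon$. We require the true value to outscore every value at least $\kappa\epsilon$ away, where $\kappa\ge6$. If each query may fail with probability $1/(4n^2)$, the optimal length is
$$n\cdot\exp\big(\Theta(\min\{m,\log n\}/\kappa^2)\big),$$
up to powers of $\log(n/\epsilon)$. Up to these factors, the cost per ball grows exponentially with the input dimension until it saturates at a power of $n$. If no failure is allowed, the length must also be at least $m\lfloor n/2\rfloor$, and the upper bound grows by a factor $m$ and logarithms. Two sample invariant variants of HDFE attain the upper bounds.

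The exponential lower bound follows from an extension of Cover's capacity bound from points to random finite objects, valid for every feature map. The extension also shows that robustly memorizing $n$ random points in dimension $\Theta(\log n)$ takes $n^{1+\Omega(1)}$ fixed features, although $O(n\log n)$ trained weights suffice.

## 1 Introduction

A continuous object, such as a function or a surface, is seen only through samples whose number and distribution may vary. Yuan et al. (2024) ask an encoder of such objects for four properties: (1) *sample distribution invariance*, (2) *sample size invariance*, (3) an *explicit representation* of fixed length, and (4) *decodability*. Their encoder, HDFE, superposes random Fourier features of the samples and decodes by similarity search.

The usefulness of such an encoder depends on how long the vector must be. Yuan et al. argue that the length is governed by the size of the function's support rather than by the input dimension, which would free superposition from the exponential cost of a mesh. They support this with an experiment, and they name encoding capacity as the limitation left for future work.

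Three kinds of existing analysis bear on this question, and none settles it.

1. *Analyses of a given code* bound the interference between stored items (Thomas et al., 2021; Clarkson et al., 2023). They do not exclude better features or weights.
2. *Counting arguments* apply to every code (Cover, 1965). A table of $n$ samples has only $n(m+1)$ entries, so counting cannot detect a cost caused by the decoder.
3. *Near-neighbor lower bounds* do detect such a cost (Panigrahy et al., 2010; Andoni et al., 2017). They need the decoder to read few memory cells, whereas similarity search reads the whole vector.

We determine how the required length grows. The results hold under the decoding criterion and the sparsity condition of Sec. 2. Our contributions are as follows.

- We prove that the optimal length is $n\exp(\Theta(\min\{m,\log n\}/\kappa^2))$, up to logarithmic factors, when each query may fail with probability $1/(4n^2)$. A bound independent of $m$ therefore exists, but it is polynomially larger than the size of the support. When no failure is allowed, no bound independent of $m$ exists.
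- We attain the upper bounds with the features of HDFE and two variants of its iterative refinement. Both variants have all four properties.
- We prove a capacity bound for separating random finite objects under an arbitrary feature map. It assumes no margin, no bound on the weights and no regularity of the features.

## 2 Problem Definition and Methodology

Fix integers $m\ge1$ and $n\ge3$, a radius $\epsilon>0$, and an accuracy $\delta=\kappa\epsilon$. Throughout, we assume
$$\kappa\ge6,\qquad 8n\le\lfloor 1/(4\delta)\rfloor^m,\tag{1}$$
and we write $d=\min\{m,\log n\}$. The second condition says that the support is small compared with a full mesh of width $4\delta$. Logarithms are natural. The letters $A$ and $c$ denote positive absolute constants that may change from line to line.

A function $f:X\to[0,1]$ is *admissible* if it is 1-Lipschitz and $X\subset[0,1]^m$ is a nonempty compact set covered by $n$ Euclidean balls of radius $\epsilon$. The domain $X$ is not known in advance.

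A *feature map* is an arbitrary map $E:[0,1]^m\times[0,1]\to\mathbb R^N$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, so bound features $E_X(x)\otimes E_Y(y)$ are a special case.

**Definition 1 (Decoding).** A vector $\mathbf F$ *decodes $f$ at $x\in X$* if
$$\langle \mathbf F,E(x,f(x))\rangle>\langle \mathbf F,E(x,y)\rangle\quad\text{for all }y\in[0,1]\text{ with }|y-f(x)|\ge\delta .$$
Similarity search over $y$ then returns $f(x)$ with error below $\delta$.

**Definition 2 (Optimal Length).**

- $N_{\rm all}$ is the least $N$ for which some feature map gives every admissible $f$ a vector that decodes it at every $x\in X$.
- $N_{\rm each}$ is the least $N$ for which some random feature map $E$, independent of $f$, and some encoder $\mathbf F(f,E)$ fail with probability at most $1/(4n^2)$, for each admissible $f$ and each $x\in X$.

Clearly $N_{\rm each}\le N_{\rm all}$. Neither definition restricts how $\mathbf F$ is computed. The encoders we construct also meet the following requirement of Yuan et al.

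**Definition 3 (Asymptotic Sample Invariance).** Draw independent samples from any distribution with support $X$. The encodings of the first $j$ samples must converge almost surely, as $j\to\infty$, to a limit $\mathbf F_\infty$ that does not depend on the distribution.

Sec. 2.1 and Sec. 2.2 describe the two encoders. Sec. 2.3 sets up the lower bound, and Sec. 2.4 states the theorems. Appendix A lists the notation.

### 2.1 Weighted Function Encoding

Write $z=(x,y)$. We use the fractional power features of HDFE,
$$E(z)=\big(e^{i\omega_j\cdot z}\big)_{j=1}^N,\qquad \omega_j\sim\mathcal N(0,\alpha^2I_{m+1})\text{ independently},\qquad\alpha^2=48d/\delta^2 .\tag{2}$$
Their expected similarity per coordinate is $K(z,z')=e^{-\alpha^2|z-z'|^2/2}$. Given the set $\Gamma$ of samples $(x,f(x))$, let $\mu$ be the nonnegative measure on $\Gamma$ that minimizes
$$\iint K\,d\mu\,d\mu-2\mu(\Gamma).\tag{3}$$
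The *weighted encoding* is $\mathbf F=\int E\,d\mu$.

Up to normalization, $\mu$ gives the weights of the center of the smallest ball around the samples in the feature space of $K$. So this is the refinement of HDFE, with the similarities replaced by their expectations.

### 2.2 Contrastive Function Encoding

To make one draw of the features serve all functions, we refine differences instead. Over the sampled inputs $x$, form the vectors
$$E(x,f(x))-E(x,f(x)+t),\qquad \delta\le|t|\le1 .\tag{4}$$
The *contrastive encoding* is the shortest vector in their convex hull. When it is nonzero, its direction maximizes the least similarity with the vectors (4). This is the objective of HDFE's refinement, applied to the differences used in multiclass margin methods (Crammer & Singer, 2001).

### 2.3 Separation of Random Objects

Suppose $f$ takes only the values $0$ and $\delta$, and put
$$\phi(x)=E(x,\delta)-E(x,0).\tag{5}$$
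Decoding forces $\langle\mathbf F,\phi(x)\rangle$ to be positive where $f=\delta$ and negative where $f=0$. A hyperplane must therefore separate the images of whole balls. We study this problem for general objects.

Let $\Omega$ be a finite set. An *object* is a probability measure $\nu$ on $\Omega$. Let $\mathcal D$ be a finitely supported distribution of objects, and let $\pi=\mathbb E\nu$. We discard points of $\pi$-mass zero. The averaging operator
$$T:L^2(\pi)\to L^2(\mathcal D),\qquad (Tg)(\nu)=\int g\,d\nu,$$
has singular values $1=s_1\ge s_2\ge\cdots$, padded with zeros. Set
$$\lambda_N=\frac1N\sum_{j\le N}s_j^2 .$$
This number depends on how the objects overlap. It does not depend on any feature map.

A map $\phi:\Omega\to\mathbb R^N$ *separates* objects $\nu_i$ with labels $b_i=\pm1$ if some $v$ satisfies $b_i\langle v,\phi(x)\rangle>0$ for all $i$ and all $x\in\operatorname{supp}\nu_i$.

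### 2.4 Capacity of Function Encoders

**Theorem 1 (Capacity).** *Under (1),*
$$\frac{c\,n}{\log^3n}\;e^{d/(1000\kappa^2)}\ \le\ N_{\rm each}\ \le\ A\,n\,e^{192d/\kappa^2}\log\frac n\epsilon,$$
$$\max\{m\lfloor n/2\rfloor,\ N_{\rm each}\}\ \le\ N_{\rm all}\ \le\ A\,nm\,e^{192d/\kappa^2}\log^3\frac{nm}\epsilon .$$

For $m\ge\log n$, the first line reads $N_{\rm each}=n^{1+\Theta(1/\kappa^2)}$ up to logarithms. In comparison, a table with one sample per ball has $n(m+1)$ entries, and nearest-neighbor lookup in it has error at most $2\epsilon$. For fixed $\kappa$ and $m=\lceil\log n\rceil$, similarity search is thus polynomially less efficient than a table, whatever features are used.

The lower bounds are proved in Appendix D. The upper bounds follow from the next theorem.

**Theorem 2 (Sample Invariance and Decodability).** *Assume (1), use the features (2), and put $M_*=ne^{192d/\kappa^2}$. Both encodings are asymptotically sample invariant on admissible functions, and their limits satisfy the following.*

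*(a) Let $0<\eta<1$ and $N\ge AM_*\log(n/(\epsilon\eta))$. For each admissible $f$ and each $x\in X$, the weighted encoding decodes $f$ at $x$ with probability at least $1-\eta$.*

*(b) Let $N=\lceil AM_*m\log^3(nm/\epsilon)\rceil$. With probability at least $0.9$, the contrastive encoding decodes every admissible $f$ at every point of its domain.*

The features of HDFE are therefore optimal for $N_{\rm each}$, up to logarithms and the constant in the exponent. The proof is in Appendix B.

**Theorem 3 (Separation Capacity).** *In the setting of Sec. 2.3, let $\phi:\Omega\to\mathbb R^N$ be any map. Draw $\nu_1,\dots,\nu_n$ independently from $\mathcal D$. Partition them into groups of size at most $k$ by any rule, which may depend on the objects. Give each group an independent uniform label $\pm1$. If*
$$n\ \ge\ 2000\,k\,N\lambda_N^{1/4}\log(80N|\Omega|),\tag{6}$$
*then $\phi$ separates the labelled objects with probability at most $1/10$.*

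For single points and $k=1$, this recovers Cover's bound $n=O(N)$ up to the logarithm. For extended objects, $\lambda_N$ can be polynomially small, and the capacity of every feature map drops accordingly.

The proof, in Appendix C, starts from the fact that multiplying $\phi(x)$ by a nonnegative weight never reverses a sign. A fixed point argument selects weights that turn three spectral averages into bounds valid at every point. Least squares then produces a certificate that no separating hyperplane exists.

## 3 Applications

### 3.1 Other Decoders

The lower bounds of Theorem 1 use Definition 1 only through the sign test (5). They therefore cover two further decoders.

**Linear readout.** The vector function architecture (Frady et al., 2021) predicts $\langle\mathbf F,E(x)\rangle$. If its error is below $\delta/2$, comparing the prediction with $\delta/2$ is a sign test in dimension $N+1$.

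**Gradient search.** HDFE chooses its output features so that the score can be maximized by following its gradient in $y$. Suppose the score is strictly unimodal in $y$, with its peak within $\delta/3$ of $f(x)$. Then $\phi(x)=E(x,2\delta/3)-E(x,\delta/3)$ gives a sign test in dimension $N$.

### 3.2 Robust Memorization

**Corollary 4 (Fixed and Trained Features).** *Let $n\ge3$, $m=\lceil20\log n\rceil$ and $0<\rho<1/8$. Draw $n$ independent uniform points of $\{0,1\}^m$ with independent uniform labels. Suppose a fixed map $\phi:\{0,1\}^m\to\mathbb R^N$ separates the Hamming balls of radius $\rho m$ around them with probability above $1/10$. Then*
$$N\ge c\,n^{1+\rho/20}/\log^2n .$$
*With probability at least $1-n^{-1/2}$, a threshold network with one hidden layer and $O(n\log n)$ weights classifies these balls correctly.*

The lower bound covers random features, polynomial features and frozen networks with a linear last layer. The proof is in Appendix D.3.

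## 4 Related Work

### 4.1 Capacity of given encoders

**Hyper-dimensional computing.** Thomas et al. (2021) and Clarkson et al. (2023) give dimensions that suffice for representing sets and related structures. Zhang et al. (2026) study the capacity of associative memories built from random Fourier features (Rahimi & Recht, 2007). Li et al. (2026) study threshold readouts of sparse Boolean inputs in superposition. Our lower bound rests on something absent from a discrete vocabulary: the possible items are overlapping balls.

**Manifold capacity.** Chung et al. (2018) use the replica method to compute the separation capacity of manifolds oriented at random in feature space. In Theorem 3, the objects are random in the input space, and the feature map may be designed for their distribution.

### 4.2 Lower bounds for arbitrary encoders

**Near-neighbor search.** Random Hamming balls are the standard hard instance for near-neighbor search. Space of the form $n^{1+\Theta(1/\kappa^2)}$ appears there for data structures with few probes (Panigrahy et al., 2010; Andoni et al., 2017). We borrow the instance. Those arguments do not apply to a decoder that reads $N$ real numbers.

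**Sign rank.** Theorem 3 is a sign-rank lower bound. Our hard family has only $2^{O(n\log n)}$ members, so counting and VC dimension give at most $O(n\log n)$. Forster's (2002) bound is at most the inverse margin, which is $O(\sqrt{M_*})$ here and is below $n$ for large $\kappa$ and $n$. Spectral dimension bounds are known for squared loss (Kamath et al., 2020), where the magnitude of the readout is controlled.

Our reweighting extends the idea of Forster's normalization. Bounding a projected random sign vector after a change of weights follows Talagrand (1990) and Cohen & Peng (2015). The bound $m\lfloor n/2\rfloor$ adapts the Borsuk–Ulam method of Hatami et al. (2023) to many balls.

**Law of robustness.** Bubeck & Sellke (2021) show that Lipschitz interpolation of noisy isoperimetric data needs about $nm$ parameters, for smoothly parametrized models with polynomially bounded weights. Corollary 4 concerns only linear readouts. For them it gives a polynomially larger bound in dimension $\Theta(\log n)$, with no condition on the weights.

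## 5 Conclusion

We determined the length of decodable function encodings with per-query failure probability $1/(4n^2)$, up to logarithms and the constant in the exponent. The cost of similarity search grows with the input dimension for every choice of features. Sample invariance can be had within the same bounds.

The results have limitations. The two constants in the exponent are far apart, and the exponential factor dominates the logarithms only when $d/\kappa^2$ is large compared with $\log\log(n/\epsilon)$. We do not prove the lower bound for a constant failure probability per query, or for a multimodal score that is only required to peak near the true value. Our upper bounds concern two variants of HDFE's refinement, decoded by a search over $y$. We make no claim about the original refinement at finite $N$.

# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $m$, $N$ | input dimension, encoding length |
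| $n$, $\epsilon$ | number and radius of the balls covering the domain |
| $\delta=\kappa\epsilon$ | decoding accuracy |
| $d$, $M_*$ | $\min\{m,\log n\}$ and $ne^{192d/\kappa^2}$ |
| $\hat\sigma(\omega)$ | $\int e^{i\omega\cdot z}\,d\sigma(z)$ |
| $\nu$, $\pi$ | an object, the mean object |
| $\lambda_N$ | mean of the $N$ largest squared singular values of $T$ |
| $\lVert\cdot\rVert$, $\preceq$ | operator norm, semidefinite order |

## B Proof of the Encoders' Properties

This appendix proves Theorem 2.

### B.1 Asymptotic Sample Invariance

Let $\Gamma$ be any nonempty compact set. The kernel $K$ is bounded below by a positive constant on $\Gamma\times\Gamma$, so (3) has a minimizer by weak compactness. The minimizer is unique because the Gaussian kernel is strictly positive definite on signed measures. By convexity it is characterized by
$$U\ge1\text{ on }\Gamma,\qquad U=1\text{ on }\operatorname{supp}\mu,\qquad\text{where }U(z)=\int K(z,z')\,d\mu(z').\tag{7}$$

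A set $B$ of positive mass contains a support point. Evaluating $U$ there gives
$$\mu(B)\le e^{\alpha^2\operatorname{diam}(B)^2/2}.\tag{8}$$

Almost surely, the sample sets increase to a dense subset of the graph of $f$. Their measures have bounded mass by (8). Along a weakly convergent subsequence the potentials converge uniformly on the graph, so the limit satisfies (7) for the whole graph. By uniqueness, the weighted encodings converge to the weighted encoding of the graph.

For the contrastive encoding, the convex hulls of the vectors (4) increase to a dense subset of the hull formed over all $x\in X$. That hull is compact and has a unique shortest vector. The shortest vectors of the smaller hulls converge to it. ∎

### B.2 The Expected Score

From now on $\Gamma$ is the graph of an admissible $f$, and $M=\mu(\Gamma)$. By (7),
$$\mathbb E_\omega|\hat\mu(\omega)|^2=\int U\,d\mu=M .$$

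**Lemma 5.** *We have $1\le M\le M_*$. Moreover, $U(x,y)\le1/2$ whenever $x\in X$ and $|y-f(x)|\ge\delta$.*

*Proof.* Since $K\le1$, (7) gives $M\ge1$. The graph is covered by $n$ sets of diameter $2\sqrt2\,\epsilon$, so (8) gives $M\le ne^{4\alpha^2\epsilon^2}=M_*$.

Let $z=(x,y)$ be as in the statement. For every $x'\in X$,
$$\delta\le|y-f(x')|+|x-x'|.$$
Hence $z$ is at distance at least $r=\delta/\sqrt2$ from $\Gamma$. Note that $\alpha^2r^2=24d$.

If $d=\log n$, then
$$U(z)\le M_*e^{-12d}\le e^{(1+192/36-12)d}<1/2 .$$

If $d=m$, consider for $j\ge1$ the shell of points whose distance from $z$ lies in $[jr,(j+1)r)$. By the volume bound, it is covered by $(8j+9)^{m+1}$ balls of radius $r/4$. Each has mass at most $e^{3m}$ by (8). Therefore
$$U(z)\le\sum_{j\ge1}(8j+9)^{2m}e^{3m-12mj^2}\le\sum_{j\ge1}\big((8j+9)^2e^{-9j^2}\big)^m<1/2 .\qquad∎$$

### B.3 Decodability of the Weighted Encoding

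*Proof of Theorem 2(a).* The normalized score is
$$U_N(z)=\frac1N\sum_{j\le N}\operatorname{Re}\big(\hat\mu(\omega_j)e^{-i\omega_j\cdot z}\big).$$
Its terms are independent, with mean $U(z)$. Their absolute values and second moments are at most $M$. Bernstein's inequality gives
$$\Pr\big(|U_N(z)-U(z)|>1/8\big)\le2e^{-N/(140M)} .$$

Fix $x$. By Markov's inequality, $N^{-1}\sum_j|\omega_{j,m+1}|\le2\alpha/\eta$ with probability at least $1-\eta/2$. In that event $U_N-U$ is $(3M\alpha/\eta)$-Lipschitz in $y$.

Apply Bernstein's bound on a grid in $[0,1]$ of spacing $\eta/(48M\alpha)$. The logarithm of its size is $O(\log(n/(\epsilon\eta)))$. So, with probability at least $1-\eta$,
$$|U_N(x,y)-U(x,y)|\le3/16\quad\text{for all }y\in[0,1].$$
By (7) and Lemma 5, the true value then scores at least $13/16$. Every value at least $\delta$ away scores at most $11/16$. ∎

### B.4 Decodability of the Contrastive Encoding

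Let $Z=[0,1]^m\times[-1,2]$. The next lemma uses the sampling argument behind the margin bounds of Schapire et al. (1998).

**Lemma 6.** *With probability at least $0.9$, the following holds for every signed measure $\sigma$ on $Z$ of total variation 1. If $\hat\sigma(\omega_j)=0$ for all $j\le N$, then*
$$\mathbb E_\omega|\hat\sigma(\omega)|^2\le A\,m\log^3(2Nm\alpha)/N .$$

*Proof.* Put $W=10N\alpha\sqrt{m+1}$, so that $\Pr(|\omega|>W)\le1/(100N^2)$. With probability at least $0.99$, all $|\omega_j|\le W$. Fix a $1/(8W\sqrt N)$-net of $Z$ whose size $G$ satisfies $\log(2G)\le Am\log(2Nm\alpha)$.

For each power of two $\tau\in[N^{-1/2},1]$, put
$$k_\tau=\lceil256\tau^{-2}\log(16N)\rceil,\qquad p_\tau=\frac{k_\tau\log(2G)+\log(100N)}N .$$
Let $\mathcal S_\tau$ be the set of averages of $k_\tau$ signed unit masses on the net. It has at most $(2G)^{k_\tau}$ members.

A fixed set of frequencies with probability above $p_\tau$ is missed by all the $\omega_j$ with probability at most $e^{-Np_\tau}$. By a union bound, with probability at least $0.99$, for all $\tau$ and all $\sigma'\in\mathcal S_\tau$,
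$$\max_j|\hat\sigma'(\omega_j)|\le\tau/4\quad\Longrightarrow\quad\Pr_\omega\big(|\hat\sigma'(\omega)|>\tau/4\big)\le p_\tau .\tag{9}$$

Assume both events, and fix $\sigma$ and $\tau$. Sample $k_\tau$ points from $|\sigma|$, keep their signs, and round them to the net. This gives a random $\sigma'\in\mathcal S_\tau$.

For $|\omega|\le W$, rounding changes the transform by at most $\tau/8$. Hoeffding's inequality for the real and imaginary parts then gives
$$\Pr_{\sigma'}\big(|\hat\sigma'(\omega)-\hat\sigma(\omega)|>\tau/4\big)\le4e^{-k_\tau\tau^2/256}\le1/(4N).$$
By a union bound and Markov's inequality, some $\sigma'$ has error at most $\tau/4$ at every $\omega_j$, and also outside a set of frequencies of probability $2/N$. Now (9) yields $\Pr_\omega(|\hat\sigma|>\tau)\le p_\tau+2/N$. Finally,
$$\mathbb E|\hat\sigma|^2\le\frac4N+\sum_\tau4\tau^2\Big(p_\tau+\frac2N\Big)\le\frac{A\log^2(2N)\log(2G)}N .\qquad∎$$

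*Proof of Theorem 2(b).* Assume the event of Lemma 6. Suppose that, for some admissible $f$, a convex combination of the vectors (4) is zero. Let $\sigma$ be the same combination of the signed measures with mass $\frac12$ at $(x,f(x))$ and mass $-\frac12$ at $(x,f(x)+t)$.

The positive atoms lie on the graph and the negative atoms lie off it, so $\sigma$ has total variation 1. Also $\hat\sigma(\omega_j)=0$ for all $j$. By (7), Lemma 5 and Cauchy–Schwarz,
$$\frac14\le\int U\,d\sigma=\mathbb E\big[\hat\mu\,\overline{\hat\sigma}\big]\le\big(M_*\,\mathbb E|\hat\sigma|^2\big)^{1/2}.$$
We have $\log M_*=O(\log n)$ and $\log\alpha=O(\log(n/\epsilon))$. So this contradicts Lemma 6 when the constant in the choice of $N$ is large enough.

The shortest vector $\mathbf F_\infty$ of the hull is therefore nonzero. Its inner product with every vector (4) is at least $|\mathbf F_\infty|^2>0$, so it decodes $f$ everywhere. ∎

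## C Proof of the Separation Capacity

This appendix proves Theorem 3. Write
$$\lambda=\lambda_N\in[1/N,1],\qquad \ell=\log(80N|\Omega|),\qquad\Lambda=30N\sqrt\lambda\ge30 .$$
Conditioning on $x$ refers to the experiment $\nu\sim\mathcal D$, $x\sim\nu$, in which $x$ has law $\pi$.

### C.1 Reweighting the Features

Fix $\xi>0$. For weights $g\in[0,1]^\Omega$, define
$$\Sigma=\xi I+\mathbb E_\pi\big[g^2\phi\phi^\top\big],\qquad\psi(x)=g(x)\,\Sigma^{-1/2}\phi(x),\qquad D=\xi\Sigma^{-1}.$$
Then $0\preceq D\preceq I$ and $\mathbb E_\pi\psi\psi^\top=I-D$. For an object $\nu$, put
$$a_\nu=\int\psi\,d\nu,\qquad S_\nu=\int\psi\psi^\top d\nu .$$
By Jensen's inequality, $a_\nu a_\nu^\top\preceq S_\nu$.

**Lemma 7.** *For every $g$, we have $\mathbb E_\pi|\psi|^2\le N$ and $\mathbb E_\nu|a_\nu|^2\le N\lambda$. If $|\psi|^2\le6N$ everywhere, then also $\mathbb E_\nu\|S_\nu\|\le N\sqrt{6\lambda}$.*

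*Proof.* The first bound follows by taking the trace of $I-D$.

For the others, let $H$ be a kernel operator on $L^2(\pi)$ with $0\preceq H\preceq\beta I$ and $\operatorname{tr}H\le\beta N$. In an eigenbasis of $T^*T$, its diagonal entries lie in $[0,\beta]$ and sum to at most $\beta N$. Hence
$$\mathbb E_\nu\iint H\,d\nu\,d\nu=\operatorname{tr}(T^*TH)\le\beta N\lambda .\tag{10}$$

The kernel $H(x,x')=\langle\psi(x),\psi(x')\rangle$ has the same nonzero eigenvalues as $I-D$. So (10) applies with $\beta=1$ and gives the second bound.

The kernel $H(x,x')=\langle\psi(x),\psi(x')\rangle^2$ is positive semidefinite and has nonnegative entries. Its row integrals are $\psi(x)^\top(I-D)\psi(x)\le6N$, so its norm is at most $6N$. Its trace is $\mathbb E_\pi|\psi|^4\le6N^2$. Now (10) with $\beta=6N$ gives $\mathbb E\operatorname{tr}S_\nu^2\le6N^2\lambda$, which implies the third bound. ∎

The next lemma turns these averages into bounds at every point that keeps a positive weight.

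**Lemma 8.** *There is $g\in[0,1]^\Omega$ with $\pi\{g=1\}\ge1/2$ such that every $x$ with $g(x)>0$ satisfies*
$$|\psi(x)|^2\le6N,\qquad\mathbb E_\nu\langle\psi(x),a_\nu\rangle^2\le6N\lambda,\qquad p(x):=\Pr\big(\|S_\nu\|\le\Lambda\mid x\big)\ge\tfrac12 .$$
*The middle expectation is over $\nu\sim\mathcal D$, without conditioning.*

*Proof.* Define
$$q_g(x)=\frac{|\psi(x)|^2}N+\frac{\mathbb E_\nu\langle\psi(x),a_\nu\rangle^2}{N\lambda}+\frac{\mathbb E\big[\|S_\nu\|\mid x\big]}{N\sqrt{6\lambda}} .$$
This is continuous in $g$, because $\xi>0$. By Brouwer's theorem, the map
$$g\mapsto\min\{1,\max\{0,\,g+6-q_g\}\}$$
has a fixed point in $[0,1]^\Omega$. At a fixed point,
$$g(x)>0\ \Rightarrow\ q_g(x)\le6,\qquad\qquad g(x)<1\ \Rightarrow\ q_g(x)\ge6 .$$

The first implication gives the first two bounds. It also gives $\mathbb E[\|S_\nu\|\mid x]\le6\sqrt6\,N\sqrt\lambda\le\Lambda/2$, so $p(x)\ge1/2$ by Markov's inequality.

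Since $\psi$ vanishes where $g$ does, $|\psi|^2\le6N$ holds everywhere. Thus all of Lemma 7 applies. Together with $\mathbb E_\pi\langle\psi,a\rangle^2\le|a|^2$, it shows that each term of $q_g$ has $\pi$-mean at most 1. The second implication then gives $\pi\{g<1\}\le3/6$. ∎

### C.2 A Certificate of Non-Separability

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $Y_1,\dots,Y_n$ be independent $N\times N$ matrices with $0\preceq Y_i\preceq\beta I$ and $\mathbb EY_i=I$. Then for $0\le t\le1$,
$$\Pr\Big(\Big\|\frac1n\sum_iY_i-I\Big\|>t\Big)\le2Ne^{-nt^2/(3\beta)} .$$

*Proof of Theorem 3.* There are finitely many labelled configurations of $n$ objects. So there is $\gamma>0$ such that each separable one admits a unit vector $v$ with $b_i\langle v,\phi(x)\rangle\ge\gamma$ on $\operatorname{supp}\nu_i$ for all $i$. Let $\nu_{\min}$ be the least positive mass that an object gives to a point. Choose $\xi$ so small that
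$$4\sqrt{\xi\Lambda}<\gamma\nu_{\min}/n,\tag{11}$$
and take $g$ from Lemma 8.

Write $a_i=a_{\nu_i}$. Let $\chi_i$ be the indicator of $\|S_{\nu_i}\|\le\Lambda$, so that $\chi_i|a_i|^2\le\Lambda$.

**Step 1: three events for the objects.** Define
$$Q=D+\frac1n\sum_i\chi_i\int_{g>0}\frac{\psi\psi^\top}{p}\,d\nu_i .$$
The factor $1/p$ compensates exactly for the discarded objects, so $\mathbb EQ=D+\mathbb E_\pi\psi\psi^\top=I$. Moreover, $Q$ is an average of $n$ independent, identically distributed positive semidefinite matrices of norm at most $1+2\Lambda\le3\Lambda$.

Put $t^2=9\Lambda\ell/n$. By (6), $t\le1/2$. Each of the following events fails with probability at most $1/40$.

(i) $\|Q-I\|\le t$. This is the matrix Chernoff inequality.

(ii) For all $x\in\Omega$,
$$\sum_i\chi_i\langle\psi(x),a_i\rangle^2\le12nN\lambda+6N\Lambda\ell .$$
Indeed, the summands are independent, lie in $[0,\beta]$ with $\beta=6N\Lambda$, and have mean at most $6N\lambda$. Such a variable $Y$ satisfies $\mathbb Ee^{Y/\beta}\le e^{2\mathbb EY/\beta}$. So the bound fails at a given $x$ with probability at most $e^{-\ell}$.

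(iii) Some $i$ has $\chi_i=1$ and $\nu_i\{g=1\}>0$. By Lemma 8, each index has this property with probability at least $1/4$, and (6) gives $n\ge2000$.

Assume (i)–(iii) from now on.

**Step 2: the least squares fit to the labels is small at every point.** Put
$$h=Q^{-1}\Big(\frac1n\sum_i\chi_ib_ia_i\Big),\qquad c_i(x)=\frac{\chi_i}n\langle Q^{-1}\psi(x),a_i\rangle .$$
Then $\langle\psi(x),h\rangle=\sum_ib_ic_i(x)$, and the coefficients $c_i(x)$ do not depend on the labels.

Write $Q^{-1}\psi(x)=\psi(x)+e_x$. By (i), $\|Q^{-1}-I\|\le2t$, so $|e_x|^2\le24t^2N$. Also
$$\frac1n\sum_i\chi_ia_ia_i^\top\preceq Q\preceq\frac32I .$$
With (ii), these give
$$\sum_ic_i(x)^2\le\frac2{n^2}\big(12nN\lambda+6N\Lambda\ell\big)+\frac{3|e_x|^2}n\le\frac{24N\lambda}n+\frac{19800\,N^2\sqrt\lambda\,\ell}{n^2}\le\frac1{32k\ell}.$$
The last inequality uses (6).

Add the coefficients within each group. By Cauchy–Schwarz, the squares of the group sums total at most $1/(32\ell)$. Hoeffding's inequality for the group labels gives $\Pr(|\langle\psi(x),h\rangle|>1/4)\le2e^{-\ell}$. So, except with probability $1/40$,
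$$|\langle\psi(x),h\rangle|\le1/4\quad\text{for all }x\in\Omega.\tag{12}$$

**Step 3: (12) excludes separation.** Suppose a unit vector $v$ separates the objects with margin $\gamma$. Put $w=\Sigma^{1/2}v$, so that
$$\langle w,\psi(x)\rangle=g(x)\langle v,\phi(x)\rangle,\qquad w^\top Dw=\xi .$$
Let
$$J=\frac1n\sum_i\chi_i\int|\langle w,\psi\rangle|\,d\nu_i .$$
By (iii), $J\ge\gamma\nu_{\min}/n$.

On the support of $\nu_i$ we have $|\langle w,\psi\rangle|=b_i\langle w,\psi\rangle$. Hence $J=\langle w,Qh\rangle$. Expanding $Q$, and using (12) and $p\ge1/2$,
$$J=\langle w,Dh\rangle+\frac1n\sum_i\chi_i\int_{g>0}\frac{\langle w,\psi\rangle\langle\psi,h\rangle}p\,d\nu_i\le\sqrt\xi\,|h|+\frac J2 .$$
Since $|h|\le2\sqrt\Lambda$, we get $J\le4\sqrt{\xi\Lambda}$. This contradicts (11).

Separation therefore requires one of four events, each of probability at most $1/40$. ∎

## D Proof of the Lower Bounds

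By (1), the unit cube contains at least $8n$ grid cells of side $4\delta$.

### D.1 The Exponential Factor

**The objects.** Let $d_0=\lfloor d\rfloor$, and put
$$R=\Big\lfloor\frac{d_0}{5\kappa^2}\Big\rfloor,\qquad B=\big\lceil e^2ne^{-d_0/8}\big\rceil\le8ne^{-d_0/8}.$$
At the lowest corner of each of $B$ cells, place a copy of $\{0,1\}^{d_0}$ in the first $d_0$ coordinates, scaled by $\delta\sqrt{5/d_0}$. Let $\Omega$ be the union of the copies. Then $|\Omega|\le8n^2$, and different copies are at distance at least $(4-\sqrt5)\delta>\delta$.

For $u\in\Omega$, let $\nu_u$ be the law of the point reached from $u$ after $R$ steps within its copy. Each step replaces a uniformly chosen coordinate by a uniform bit. The support of $\nu_u$ lies within Euclidean distance $\delta\sqrt{5R/d_0}\le\epsilon$ of $u$. Let $\mathcal D$ be the law of $\nu_u$ for uniform $u$.

**The spectrum.** The measure $\pi$ is uniform. On each copy, a Walsh character of degree $j$ has singular value $(1-j/d_0)^R$. The number of characters of degree at most $d_0/100$, over all copies, is at most
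$$B(100e)^{d_0/100}\le8ne^{-0.06d_0}\le8ne^{-R/50}.$$
Every other squared singular value is at most $e^{-R/50}$. Therefore
$$N\lambda_N\le9\max\{n,N\}\,e^{-R/50}.\tag{13}$$

**The function.** Draw independent uniform centers $u_1,\dots,u_n$. Join two indices if their centers lie in the same copy at Hamming distance below $d_0/4$. Given one center, Hoeffding's inequality bounds the probability of an edge by $e^{-d_0/8}/B\le1/(e^2n)$.

The expected number of trees on $j$ vertices in this graph is then at most
$$\binom nj\,j^{\,j-2}(e^2n)^{-(j-1)}\le ne^{2-j}.$$
So with probability at least $9/10$, every component has size at most $k=\lceil\log n\rceil+4$. Call such a draw *valid*, and use its components as the groups in Theorem 3. For other draws use singleton groups.

For a valid draw, let $X=\bigcup_i\operatorname{supp}\nu_{u_i}$. Set $f=\delta$ on objects labelled $+1$ and $f=0$ on objects labelled $-1$. Points of different groups in one copy are at distance at least
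$$\delta\sqrt{5(d_0/4-2R)/d_0}\ \ge\ \delta\sqrt{5/4-2/36}\ >\ \delta .$$
Thus $f$ is well defined and admissible. Also $|X|\le n2^{d_0}\le n^2$.

**The bound.** Take a scheme of length $N=N_{\rm each}$. We may assume $N\le n^2$, since otherwise the claimed bound holds.

For each valid draw and each labelling of its groups, a union bound shows that the scheme decodes $f$ on all of $X$ with probability at least $3/4$. By averaging, some fixed $E$ has a map (5) that separates the labelled objects with probability at least $\frac9{10}\cdot\frac34>\frac1{10}$.

By Theorem 3, condition (6) must fail. With (13), this gives
$$n\le A\log^2n\cdot N^{3/4}\max\{n,N\}^{1/4}e^{-R/200}.$$
Whether $N\ge n$ or $N<n$, it follows that $N\ge c\,n\,e^{R/200}/\log^3n$. Since $R\ge d/(5\kappa^2)-2$, this is the lower bound on $N_{\rm each}$ in Theorem 1. ∎

### D.2 The Factor $m$

Take a feature map of length $N=N_{\rm all}$, and let $\phi$ be as in (5). Let $r=\lfloor n/2\rfloor$, and let $o_1,\dots,o_r$ be the centers of distinct cells. Consider the sphere
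$$\mathbb S=\{u\in(\mathbb R^m)^r:\ |u|_*=1\},\qquad|u|_*=\max_i|u_i|,$$
which has dimension $rm-1$.

For $u\in\mathbb S$, define $f_u$ as follows. For each $i$ with $u_i\ne0$, it equals $\delta$ on the closed $\epsilon$-ball around $o_i+\delta u_i/|u_i|$. It equals $0$ on the closed $\epsilon$-ball around $o_i-\delta u_i/|u_i|$. These balls lie in the unit cube at mutual distance at least $\delta$, so $f_u$ is admissible.

Choose $\mathbf F_u$ that decodes $f_u$ everywhere, and put $V_u=\mathbf F_u-\mathbf F_{-u}$. Then $V_{-u}=-V_u$, and $\langle V_u,\phi(x)\rangle>0$ wherever $f_u(x)=\delta$.

Let $\zeta=1/(2\kappa)$. Choose a finite symmetric set $\mathcal N\subset\mathbb S$ whose open $\zeta$-balls cover $\mathbb S$. Define
$$G(u)=\sum_{u'\in\mathcal N}\max\{0,\ \zeta-|u-u'|_*\}\,V_{u'} .$$
This map is continuous and odd.

Given $u$, pick $i$ with $|u_i|=1$. Every $u'$ with a positive coefficient satisfies
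$$\Big|\frac{u_i'}{|u_i'|}-u_i\Big|\le2\zeta=\frac\epsilon\delta .$$
So $f_{u'}$ takes the value $\delta$ at $x=o_i+\delta u_i$. It follows that $\langle G(u),\phi(x)\rangle>0$.

Thus $G:\mathbb S\to\mathbb R^N$ never vanishes. The Borsuk–Ulam theorem gives $N\ge rm$, which completes the proof of Theorem 1. ∎

### D.3 Robust Memorization

*Proof of Corollary 4.* We may assume $N\le n^2$. Use the objects of Appendix D.1 on the single cube $\{0,1\}^m$, with $R=\lfloor\rho m\rfloor$ and $k=1$. Their supports lie in the Hamming balls.

At most $(200e)^{m/200}\le2n^{0.63}$ characters have degree at most $m/200$. Every other squared singular value is at most $e^{-R/100}\le2n^{-\rho/5}$. Hence $N\lambda_N\le4\max\{n,N\}\,n^{-\rho/5}$. Theorem 3 forces
$$n\le A\log n\cdot N^{3/4}\max\{n,N\}^{1/4}n^{-\rho/20},$$
which gives the lower bound.

With probability at least $1-n^2e^{-m/8}\ge1-n^{-1/2}$, all centers are at Hamming distance at least $m/4$ from each other. The balls are then disjoint. Each ball is a halfspace of the cube, so the sum of their indicators, weighted by the labels, is the required network. ∎
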